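# Feedback Stabilization Using One Hidden Layer of Higher-Order Units

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sontag showed that two hidden layers of linear threshold units can invert continuous maps and stabilize nonlinear systems, while one hidden layer cannot. This paper asks whether the second layer can be traded for units that act on polynomials of the input, and determines the degree required. In dimension $n\ge2$, one hidden layer suffices if and only if degree $n+1$ is allowed. If errors on a null set are tolerated, the degree required is exactly $n$. The lower bounds hold for any number of units and for all activations with one-sided limits. In particular, radial basis nets and multilinear sigma-pi nets never suffice, and in Sontag's architecture the second layer needs fan-in exactly $n$. The proof shows that certain problems force a net to create a corner, and that a corner yields a logarithmic differential form which cannot exist in low degree.**

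***Index Terms*—Higher-order neural nets, feedback, semialgebraic sets**

## I. INTRODUCTION

We study the stabilization of systems
$$x(t+1)=P(x(t),u(t)),\qquad x(t)\in\mathbb R^n, \tag{1}$$
by feedback laws whose coordinates have the form
$$\sum_j w_j\,\theta(p_j(x)), \tag{2}$$
where the $p_j$ are polynomials of degree at most $d$. These are the one-hidden-layer nets of *order* $d$ (see [8]).

Sontag [1] proved that threshold nets of order one do not stabilize all controllable systems, and that a second hidden layer removes the difficulty. He traced the failure to the inability of one layer to approximate the characteristic function of a bounded polytope. His argument also covers certain nonlinear $p_j$ in the plane, provided that their zero sets are connected and unbounded and that distinct zero sets have finite intersection.

A single quadratic threshold unit, however, already picks out a ball. One may therefore expect a small fixed order to make the second layer unnecessary. We show that no fixed order does: the order needed in dimension $n\ge 2$ is exactly $n+1$.

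Other comparisons of one and two hidden layers concern units with affine arguments. See [2] and [6] for approximation, [12] for exact representation by threshold nets, and [11] for exact representation of piecewise polynomials using rectified powers. Sums of signs of polynomials are studied in real algebraic geometry [14], and [4] determines how many summands a given function requires. We know of no earlier lower bound on the *degree* for inverse or control problems. Such a bound must allow for the freedom of the net to choose its own curved switching surfaces, and to match the required values only approximately.

### A. Summary of Results on Representability

Every two-hidden-layer linear threshold net on $\mathbb R^n$ is equal to a one-hidden-layer net of order $n+1$. This follows easily from a result of Varchenko and Gelfand [15].

Our main result is the converse. No net of order $n$ can solve the following problem on the unit ball, for small enough tolerances: output a value near $1$ if $e^{x_1}+\dots+e^{x_n}>n$ and a value near $0$ otherwise, either answer being accepted close to the dividing surface.

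The proof has three parts.

1. The dividing surface contains no algebraic arc. A homological argument then shows that any solution of bounded order has a *corner* of odd multiplicity.
2. Units of order less than $n$ have no corners. Here we apply the relation between iterated boundaries and logarithmic forms developed by Brown and Dupont [5] from Deligne's Hodge theory [7].
3. Units of order $n$ do have corners. But a net that uses them to make an odd corner takes a forbidden value somewhere on its switching surfaces.

### B. Summary of Control Results

Under the hypotheses of [1], order $n+1$ stabilizes every compact set of states. On the other hand, there is a smooth single-input system on $\mathbb R^n$, controllable to the origin in one step, for which every feedback of order $n$ leaves a nonzero equilibrium in a fixed ball. With order $n-1$ it leaves an open set of equilibria.

## II. DEFINITIONS AND RESULTS

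Throughout, $n\ge2$ and $d\ge1$. This section states the results. Section III gives the constructions, Section IV proves the lower bound, and Section V applies it to inversion and feedback.

### A. Higher-Order Nets

Let $\mathcal H(t)=1$ for $t>0$ and $\mathcal H(t)=0$ for $t\le0$. A function $\mathbb R\to\mathbb R$ is *regulated* if it has finite one-sided limits at every point. All continuous functions and all monotone functions are regulated.

*Definition 2.1:* $\mathcal T_d$ is the linear span of the functions $\mathcal H(p(x))$ on $\mathbb R^n$, where $p$ is a polynomial of degree at most $d$. The larger space $\mathcal N_d$ consists of all finite sums
$$g(x)+\sum_j\theta_j(p_j(x)),$$
with $g$ continuous, each $\theta_j$ regulated, and $\deg p_j\le d$.

The term $g$ accounts for direct connections and for continuous subnets of any depth.

*Remark 2.2:* On each compact set, every element of $\mathcal N_d$ is a uniform limit of elements of $\mathcal T_d$. Indeed, on a compact interval a regulated function is a uniform limit of linear combinations of $1$, $\mathcal H(t-a)$, and $\mathcal H(a-t)$. The term $g$ is covered by first approximating it with combinations of the functions $e^{v\cdot x}$.

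Let $\mathcal P$ be the algebra generated by the functions $\mathcal H(\ell)$, with $\ell$ affine. By [1, Lemma 3.6], this is the space computed by two-hidden-layer linear threshold nets.

### B. Properties of Classes of Functions

For a linear space $\mathcal F$ of functions on $\mathbb R^n$, we consider the properties of [1], with the input dimension held fixed and $m$ arbitrary.

- **(INV)** If $F:\mathbb R^m\to\mathbb R^n$ is continuous, $C\subseteq F(\mathbb R^m)$ is compact, and $\delta>0$, then some $\phi\in\mathcal F^m$ has $\|F(\phi(x))-x\|<\delta$ on $C$.
- **(SEC)** If $\mathcal U\subseteq\mathbb R^n\times\mathbb R^m$ is open and $C$ is a compact subset of its projection on $\mathbb R^n$, then some $\phi\in\mathcal F^m$ has $(x,\phi(x))\in\mathcal U$ on $C$.
- **(SEC⁰)** In (SEC), $\phi$ can also be made to vanish on any given compact $C_0$ with $C_0\times\{0\}\subseteq\mathcal U$.

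We use the facts, from [1, Section II], that (SEC⁰) $\Rightarrow$ (SEC) $\Rightarrow$ (INV) and that $\mathcal P$ satisfies (SEC⁰).

### C. Results for Nets

**Theorem 1:** Let $\mathcal F$ be a linear space with $\mathcal T_d\subseteq\mathcal F\subseteq\mathcal N_d$. The following are equivalent:

1. $d\ge n+1$.
2. $\mathcal P\subseteq\mathcal F$.
3. $\mathcal F$ satisfies (SEC⁰).
4. $\mathcal F$ satisfies (SEC).
5. $\mathcal F$ satisfies (INV).

For $d\le n$, property (INV) already fails for a polynomial map $\mathbb R^{n+1}\to\mathbb R^n$.

All our negative results come from one problem. Let $\Omega_t$ be the open ball of radius $t$ about the origin, let $\Omega=\Omega_1$, and put
$$s(x)=\log\frac{e^{x_1}+\dots+e^{x_n}}{n}.$$
This function is $1$-Lipschitz, and $s(x+(t,\dots,t))=s(x)+t$. For $\varepsilon,\eta>0$, the open set
$$\mathcal U=\{(x,u): |u-1|<\varepsilon,\ s(x)>-\eta\}\ \cup\ \{(x,u):|u|<\varepsilon,\ s(x)<\eta\} \tag{3}$$
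projects onto $\mathbb R^n$. Define
$$\operatorname{Err}(f)=\{x\in\Omega:(x,f(x))\notin\mathcal U\}.$$

**Theorem 2:** There are $\varepsilon,\eta\in(0,1/10]$, depending only on $n$, such that:

- (a) $\operatorname{Err}(f)$ has nonempty interior for every $f\in\mathcal N_{n-1}$;
- (b) $\operatorname{Err}(f)$ is nonempty for every $f\in\mathcal N_n$.

Both parts are sharp, by the following fact.

*Proposition 2.3:* Every element of $\mathcal P$ belongs to $\mathcal T_{n+1}$, and agrees outside finitely many hyperplanes with an element of $\mathcal T_n$.

### D. Results for Feedback

Call (1) *admissible* if $P$ is continuous, $P(0,0)=0$, every state can be steered asymptotically to $0$, and $0$ is locally asymptotically stable under zero input. The system is *$\mathcal F$-stabilizable on compacts* if, for each compact $C$, some feedback with coordinates in $\mathcal F$ makes $0$ locally asymptotically stable with $C$ in its domain of attraction.

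**Theorem 3:** Every admissible system on $\mathbb R^n$ is $\mathcal T_{n+1}$-stabilizable on compacts. Conversely, there are an admissible $C^\infty$ single-input system on $\mathbb R^n$ and a closed ball $C\not\ni0$ such that:

- every state can be steered to $0$ in one step;
- for each $K\in\mathcal N_n$, the map $x\mapsto P(x,K(x))$ has a fixed point in $C$;
- for each $K\in\mathcal N_{n-1}$, this map fixes a nonempty open subset of $C$.

Radial units $\theta(\|A(x-c)\|)$ have order $2$, and multilinear polynomials have degree at most $n$. Hence:

*Corollary 2.4:* One-hidden-layer nets of radial units and multilinear sigma-pi units, with regulated activations, fail (INV) and fail to stabilize some admissible system, in every dimension $n\ge2$.

The results also sharpen those of [1] for ordinary units.

*Corollary 2.5:* Consider two-hidden-layer linear threshold nets on $\mathbb R^n$ in which each second-layer unit reads at most $k$ first-layer units. They satisfy (INV) if and only if $k\ge n$. The same is true of (SEC), of (SEC⁰), and of stabilization on compacts of all admissible systems.

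## III. THE PROPERTY (SEC⁰) AT ORDER $n+1$

The following lemma is essentially due to Varchenko and Gelfand [15]. We include a proof that is valid on the hyperplanes as well.

*Lemma 3.1:* $\mathcal P$ is spanned by the products $\mathcal H(\ell_1)\cdots\mathcal H(\ell_k)$ with $k\le n$ and each $\ell_i$ affine.

*Proof:* If $k>n$, some nontrivial combination $\sum c_i\ell_i$ equals a constant $c_0$. After a change of sign, either $c_0<0$, or $c_0=0$ and some $c_i>0$. In both cases
$$\prod_{c_i>0}\mathcal H(\ell_i)\prod_{c_i<0}\bigl(1-\mathcal H(\ell_i)\bigr)\equiv0,$$
since at a point where the product is $1$ we would have $\sum c_i\ell_i>c_0$. Multiplying by $\prod_{c_i=0}\mathcal H(\ell_i)$ and expanding expresses the product of all $k$ factors through shorter products. ∎

The lemma holds in every dimension, including $0$ and $1$.

*Proof of Proposition 2.3:* Write $\operatorname{sgn}p=\mathcal H(p)-\mathcal H(-p)$. Where $\ell\ne0$ we have $\mathcal H(\ell)=(1+\operatorname{sgn}\ell)/2$. By Lemma 3.1, each $f\in\mathcal P$ thus agrees, outside finitely many hyperplanes, with a combination of functions $\operatorname{sgn}\pi$, where $\pi$ is a product of at most $n$ affine functions. This proves the second assertion.

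Next let $L$ be an affine subspace of dimension $m$, and let $\pi$ be a product of at most $m$ affine functions. Then $1_L\operatorname{sgn}\pi\in\mathcal P\cap\mathcal T_{n+1}$. This is clear for $m=n$. For $m<n$ it follows from
$$1_L\operatorname{sgn}\pi=\operatorname{sgn}\pi-\operatorname{sgn}\bigl(\pi\cdot\operatorname{dist}(\cdot,L)^2\bigr),$$
where the degrees are at most $m+2\le n+1$.

Suppose that $f\in\mathcal P$ vanishes outside finitely many affine subspaces of dimension at most $m$. Apply the first paragraph within each of those having dimension $m$, and subtract the resulting combinations of functions $1_L\operatorname{sgn}\pi$. The remainder lies in $\mathcal P$ and vanishes outside finitely many subspaces of smaller dimension. Induction on $m$ gives $f\in\mathcal T_{n+1}$. ∎

## IV. A NECESSARY CONDITION

### A. Chains and Corners

A *variety* will mean an irreducible closed subvariety of $\mathbb{CP}^n$. We use three standard facts about degrees [10]:

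- Each component of $V\cap W$ has degree at most $\deg V\cdot\deg W$.
- A variety of degree at most $D$ is defined by equations of degree at most $D$.
- Passing to the closure of a linear image of an affine variety does not increase the degree.

For triangulations and other basic facts on semialgebraic sets, see [3].

We work with *semialgebraic chains* in $\mathbb{RP}^n\supset\mathbb R^n$, with coefficients in $\mathbb R$, $\mathbb Z$, or $\mathbb Z/2$; see [9] and [13, Appendix]. An $m$-chain is a combination of oriented $m$-simplices of a semialgebraic triangulation. Two chains are identified if their multiplicities agree outside a set of smaller dimension. We say that $T=0$ *in* an open set if $\operatorname{supp}T$ misses that set.

The boundary operator satisfies $\partial\partial=0$ and $\operatorname{supp}\partial T\subseteq\operatorname{supp}T$. Relative cycles define homology classes in the usual way. Chains can be pushed forward by continuous semialgebraic maps, compatibly with $\partial$. Finally, an $m$-chain carried by a connected $m$-manifold, and without boundary there, has constant multiplicity on it.

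Distinct $m$-dimensional varieties meet in smaller dimension. Every $m$-chain is therefore uniquely a finite sum $T=\sum_VT_V$, where $V$ ranges over the $m$-dimensional varieties and $\operatorname{supp}T_V\subseteq V$. If $T_V\ne0$, its support is Zariski dense in $V$. Put
$$\partial_WT:=(\partial T)_W.$$

A *step function* is a semialgebraic function $h:\mathbb R^n\to\mathbb R$ with finitely many values. It defines an $n$-chain $[h]$, using the standard orientation. We say that $h$ has *walls of degree at most $d$* if it is locally constant outside the zero sets of finitely many nonzero polynomials of degree at most $d$.

*Definition 4.1:* A *flag* is a sequence $\mathbf V=(V_{n-1}\supset\dots\supset V_0)$ of varieties, with $\dim V_m=m$ and $V_0$ a point of $\mathbb R^n$. The *corner number* $c_{\mathbf V}(h)$ is the multiplicity of that point in
$$\partial_{V_0}\partial_{V_1}\cdots\partial_{V_{n-1}}[h].$$

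The corner number is linear in $h$, and is an integer if $h$ is integer-valued. For example, the characteristic function of an orthant has corner number $\pm1$ along a flag of coordinate subspaces.

*Lemma 4.2:* Let $Y_n\subset\mathbb{CP}^n$ be a possibly reducible hypersurface containing $\operatorname{supp}\partial[h]$. Suppose that the chains $T_m=\partial_{V_m}\cdots\partial_{V_{n-1}}[h]$ are nonzero for $m=n-1,\dots,k$. Then, successively for these $m$:

- (i) $V_m$ is an irreducible component of $Y_{m+1}$.
- (ii) If $Y_m'$ is the union of the other components and $Y_m:=V_m\cap Y_m'$, then $\dim Y_m<m$ and $\operatorname{supp}\partial T_m\subseteq Y_m$.

If $h$ has walls of degree at most $d$, then each $V_m$ has degree at most $d^{2^n}$.

*Proof:* Put $T_n=[h]$. By induction, $\partial T_{m+1}$ is an $m$-chain supported in $Y_{m+1}$, which has dimension at most $m$. Thus every $V$ with $\partial_VT_{m+1}\neq0$ is a component of $Y_{m+1}$. This gives (i), and shows that $\partial T_{m+1}=T_m+T'$ with $T'$ supported in $Y_m'$. Then $\partial T_m=-\partial T'$ is supported in both $V_m$ and $Y_m'$, which gives (ii).

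For the last assertion, let $Y_n$ consist of the walls and the hyperplane at infinity. If the components of $Y_{m+1}$ have degree at most $e$, those of $Y_m$ have degree at most $e^2$. ∎

This bound does not depend on the number of walls. Together with the next lemma, it allows one tolerance $\varepsilon$ to serve for nets of every size. For a real chain $T$, let $\|T\|$ be its largest absolute multiplicity in $\Omega$.

*Lemma 4.3:* For each $D$ there is $M=M(n,D)\ge1$ with the following property. If $W\subset V$ are varieties of degree at most $D$ and of dimensions $m-1$ and $m$, then every $m$-chain $T$ supported in $V$ satisfies $\|\partial_WT\|\le M\|T\|$.

*Proof:* Triangulate compatibly with $T$, $\Omega$, and the real points of $V$ and $W$. Let $\tau\subseteq W\cap\Omega$ be an open $(m-1)$-simplex. The multiplicity of $\partial T$ on $\tau$ is a signed sum of the multiplicities of $T$ on the adjacent open $m$-simplices of $V$. These simplices lie in $\Omega$, so it suffices to bound their number.

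If $B$ is a small ball about a point of $\tau$, they partition $(V\setminus W)\cap B$ into nonempty relatively open sets. Their number is thus at most the number of connected components of this set. Using sums of squares, the set is described by three real polynomial conditions of degree at most $2D$. Its number of components is therefore bounded in terms of $n$ and $D$ [3]. ∎

### B. Low Degree Gives No Corners

We need two facts from mixed Hodge theory [7], in the form stated in [5, (3), (10), and Section 1.2.3]. Homology has rational coefficients.

- **(H1)** If $Y,Y'$ are closed algebraic subsets of a variety $X$, the partial boundary map
$$H_{m+1}(X,Y\cup Y')\to H_m(Y\cup Y',Y')\cong H_m(Y,Y\cap Y')$$
is a morphism of mixed Hodge structures. The weight-zero functor $\operatorname{gr}^W_0$ is exact.
- **(H2)** If $X$ is compact of dimension $n$ and $X\setminus Y$ is smooth, the space of logarithmic $n$-forms on $X\setminus Y$ surjects onto $\operatorname{gr}_0^WH_n(X,Y)\otimes\mathbb C$.

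Here a holomorphic $n$-form is *logarithmic* if it has at most simple poles along the boundary of a smooth normal crossing compactification. The choice of compactification does not matter.

*Lemma 4.4:* Let $p\ne0$ have degree at most $n-1$, and let $h$ be an integer-valued step function that is locally constant outside $\{p=0\}$. Then all corner numbers of $h$ vanish.

*Proof:* Let $Y_n$ be the reduced hypersurface formed by $\{p=0\}$ and the hyperplane at infinity. Its degree is at most $n$.

Suppose $c_{\mathbf V}(h)\ne0$, and use the notation of Lemma 4.2, with $V_n=\mathbb{CP}^n$. Each $T_m$ defines a class in $H_m(V_m,Y_m)$. The map in (H1) for $Y_{m+1}=V_m\cup Y'_m$ takes the class of $T_{m+1}$ to that of $T_m$. Since $Y_0$ is empty, the composition is a morphism of mixed Hodge structures
$$H_n(\mathbb{CP}^n,Y_n)\to H_0(V_0)=\mathbb Q,$$
which takes the class of $[h]$ to $c_{\mathbf V}(h)\neq0$. The target has weight zero, so $\operatorname{gr}^W_0H_n(\mathbb{CP}^n,Y_n)\ne0$. By (H2), there is a nonzero logarithmic $n$-form $\omega$ on $\mathbb{CP}^n\setminus Y_n$.

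A normal crossing compactification can be obtained by modifying $\mathbb{CP}^n$ only over the singular set of $Y_n$, which has codimension at least two. Outside that set, $\omega$ has at most simple poles along $Y_n$. By Hartogs' theorem it extends to a section of
$$\Omega^n_{\mathbb{CP}^n}(Y_n)\cong\mathcal O(\deg Y_n-n-1).$$
This bundle has negative degree, so $\omega=0$, a contradiction. ∎

### C. Every Solution Has a Corner

Let $\Sigma=\{s=0\}$.

*Lemma 4.5:* $\Sigma$ contains no semialgebraic set of positive dimension.

*Proof:* Otherwise $\Sigma$ contains a nonconstant analytic arc whose coordinates $x_i(t)$ are algebraic functions. The field $\mathbb K=\mathbb C(t,x_1,\dots,x_n)$ is closed under differentiation.

We recall the classical fact that if $g_1,\dots,g_k\in\mathbb K$ have pairwise nonconstant differences, then the $e^{g_j}$ are linearly independent over $\mathbb K$. To see this, take a shortest relation $\sum a_je^{g_j}=0$, normalized so that $a_1=1$ and $g_1=0$. Its derivative is a shorter relation, whose coefficients must vanish. Hence $dg_2=-da_2/a_2$. On the compact Riemann surface of $\mathbb K$, the left side has a pole of order at least two, while the right side has only simple poles. This is impossible.

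In the identity $\sum e^{x_i(t)}-ne^0=0$, collect the terms whose exponents differ by constants. These constants are real, so any group with a nonconstant exponent has a positive coefficient. This contradicts the independence just proved. ∎

For a variety $V$ and $r>0$, put
$$\Gamma(V,r)=\{x\in\mathbb R^n:\operatorname{dist}(x,V\cap\mathbb R^n)<r,\ |s(x)|<r\}.$$
In the rest of this subsection, chains have coefficients in $\mathbb Z/2$.

*Lemma 4.6:* Fix $D$, $1\le m\le n-1$, $0<t'<t\le1$, and $r>0$. There is $\delta\in(0,r)$ such that the following holds for every $m$-dimensional variety $V$ of degree at most $D$. If $z$ is an $m$-chain with
$$\partial z=0\text{ in }\Omega_t,\qquad \operatorname{supp}z\cap\Omega_t\subseteq\Gamma(V,\delta),$$
then some $(m+1)$-chain $S$ supported in $\Gamma(V,r)$ satisfies $\partial S=z$ in $\Omega_{t'}$.

*Proof:* Suppose there are counterexamples $V^k,z_k$ with $\delta=1/k$, for all large $k$. Replace $z_k$ by its restriction to $\Omega_t$. Then $\partial z_k$ is supported on the sphere $\|x\|=t$.

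For each set $I$ of $m+1$ coordinates, the projection of $V^k\cap\mathbb C^n$ to $\mathbb C^I$ lies in a hypersurface of degree at most $D$. Taking a real or imaginary part, we obtain a nonzero real polynomial $q_{k,I}(x_I)$ of degree at most $D$ that vanishes on $V^k\cap\mathbb R^n$. Normalize its coefficient vector, and pass to a subsequence along which $q_{k,I}\to q_I\ne0$ for every $I$. The compact semialgebraic set
$$Z=\{x:\|x\|\le1,\ q_I(x_I)=0\text{ for all }I\}$$
has dimension at most $m$, since none of its projections on $m+1$ coordinates has interior. Every limit point of the supports of the $z_k$ lies in $Z\cap\Sigma$. Hence every neighborhood of $Z\cap\Sigma$ contains $\operatorname{supp}z_k$ for large $k$.

Fix $\gamma>0$ with $3\gamma<\min(r,t-t')$, and triangulate $Z$ by simplices of diameter less than $\gamma$. By Lemma 4.5, we may mark a point outside $\Sigma$ in each open $m$-simplex. Let $\rho$ be a continuous semialgebraic retraction onto $Z$ of a neighborhood of $Z$. Since $\rho$ fixes $Z\cap\Sigma$, the following hold for large $k$:

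- $\rho$ is defined on $\operatorname{supp}z_k$ and moves its points by less than $\gamma$;
- $\rho(\operatorname{supp}z_k)$ contains no marked point.

The chain $\rho_*z_k$ is supported in $Z$ and has no boundary in $\Omega_{t-\gamma}$. Any open $m$-simplex meeting $\Omega_{t'}$ lies in $\Omega_{t-\gamma}$ and is open in $Z$. The multiplicity of $\rho_*z_k$ is therefore constant on it, and is zero near its marked point. Thus $\rho_*z_k=0$ in $\Omega_{t'}$.

Let $\Pi$ be the prism operator of the straight-line homotopy from the identity to $\rho$. Then
$$z_k+\rho_*z_k=\partial\Pi z_k+\Pi\partial z_k.$$
The last term vanishes in $\Omega_{t-\gamma}$. So $S=\Pi z_k$ has boundary $z_k$ in $\Omega_{t'}$. Its support is within $\gamma$ of $\operatorname{supp}z_k$, and hence lies in $\Gamma(V^k,r)$ for large $k$. This is a contradiction. ∎

*Proposition 4.7:* For each $d$ there is $\eta\in(0,1/10]$ with the following property. Let $N$ be a $\{0,1\}$-valued step function with walls of degree at most $d$. Assume that, almost everywhere in $\Omega$, $N=1$ where $s>\eta$ and $N=0$ where $s<-\eta$. Then $c_{\mathbf V}(N)$ is odd for some flag with $V_0\in\Omega$.

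*Proof:* Let $D=d^{2^n}$ and choose $1=t_0>t_1>\dots>t_{n-1}=1/2$. Put $r_{n-1}=1/(8\sqrt n)$. For $m=n-1,\dots,1$, let $r_{m-1}$ be the number $\delta$ given by Lemma 4.6 for $t=t_{m-1}$, $t'=t_m$, and $r=r_m$. Set $\eta=r_0/2$.

For a variety $V$ of dimension $m\le n-1$, let $E_m(V)$ be the $\mathbb Z/2$-span of the chains
$$\partial_V\partial_{V_{m+1}}\cdots\partial_{V_{n-1}}[N],$$
over all choices of $V_{m+1},\dots,V_{n-1}$. Let $E_m=\bigoplus_VE_m(V)$. These spaces have three properties:

- $E_m(V)=0$ unless $\deg V\le D$, by Lemma 4.2.
- If $T\in E_m(V)$, then $\operatorname{supp}T\subseteq V\cap\operatorname{supp}\partial[N]$, so $\operatorname{supp}T\cap\Omega\subseteq\Gamma(V,r_0)$.
- $\partial E_m(V)\subseteq\bigoplus_{W\subset V}E_{m-1}(W)$.

Suppose that all corner numbers in $\Omega$ are even. Then every element of $E_0$ vanishes in $\Omega$. Following the method of acyclic carriers, we construct linear maps $A_m$ from $E_m$ to $(m+1)$-chains such that
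$$\operatorname{supp}A_mT\subseteq\Gamma(V,r_m)\quad\text{for }T\in E_m(V), \tag{4}$$
$$\partial A_mT+A_{m-1}\partial T=T\ \text{ in }\Omega_{t_m}\quad\text{for }T\in E_m. \tag{5}$$

Start with $A_{-1}=A_0=0$. For $m\ge1$, choose a basis of each $E_m(V)$. Given a basis element $T$, put $z=T+A_{m-1}\partial T$. Applying (5) at level $m-1$ to $\partial T$ shows that $\partial z=0$ in $\Omega_{t_{m-1}}$. The properties above, together with (4) at level $m-1$, give
$$\operatorname{supp}z\cap\Omega\subseteq\Gamma(V,r_{m-1}).$$
Let $A_mT$ be the chain $S$ supplied by Lemma 4.6, and extend linearly. Then (4) and (5) hold at level $m$.

Now apply (5) to the cycle $\partial[N]\in E_{n-1}$. The chain $S=A_{n-1}\partial[N]$ satisfies $\partial S=\partial[N]$ in $\Omega_{1/2}$, so $[N]+S$ has constant multiplicity there.

Consider the two points $\pm(1,\dots,1)/(4\sqrt n)$ of $\Omega_{1/2}$. At these points $s=\pm2r_{n-1}$, so by (4) the chain $S$ vanishes near both. But $N=1$ almost everywhere near the first, and $N=0$ almost everywhere near the second. This is a contradiction. ∎

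### D. Order $n$ Is Not Enough

*Proof of Theorem 2:* Take $\eta$ from Proposition 4.7 with $d=n$. Take $M$ from Lemma 4.3 with $D=n^{2^n}$, and put $\varepsilon=1/(10M^n)$.

Let $f\in\mathcal N_d$, where $d\in\{n-1,n\}$, and suppose that $\operatorname{Err}(f)$ has empty interior. By Remark 2.2, there is
$$\tilde f=\sum_jw_j\mathcal H(p_j),\qquad p_j\ne0,\quad\deg p_j\le d,$$
within $\varepsilon$ of $f$ on $\Omega$. Let $N=\mathcal H(\tilde f-1/2)$. At every point of $\Omega\setminus\operatorname{Err}(f)$,
$$|N-\tilde f|<2\varepsilon,\qquad N=1\text{ if }s>\eta,\qquad N=0\text{ if }s<-\eta. \tag{6}$$
Such points are dense in $\Omega$, and $N$ and $\tilde f$ are locally constant outside the zero sets of the $p_j$. So (6) holds almost everywhere in $\Omega$.

By Proposition 4.7, there is a flag $\mathbf V$ with $V_0\in\Omega$ and $c_{\mathbf V}(N)$ odd. By Lemma 4.2, its varieties have degree at most $D$.

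(a) Let $d=n-1$. Lemma 4.4 gives $c_{\mathbf V}(\tilde f)=0$. By Lemma 4.3,
$$|c_{\mathbf V}(N)|=|c_{\mathbf V}(N-\tilde f)|\le2\varepsilon M^n<1,$$
a contradiction.

(b) Let $d=n$ and suppose that $\operatorname{Err}(f)$ is empty. Now (6) holds at *every* point of $\Omega$, and we make use of the values taken on $V:=V_{n-1}$ itself.

The real points of $V$ are Zariski dense in it, and $V$ is not the hyperplane at infinity. So its affine part is defined by an irreducible real polynomial $q$. Put $[V]=\partial_V[\mathcal H(q)]$. This chain agrees with $\partial[\mathcal H(q)]$ in $\mathbb R^n$, so it has no boundary there.

Let $h$ be a step function. At all points of $V\cap\mathbb R^n$ outside a set of dimension at most $n-2$, we have $\nabla q\ne0$, and $h$ takes locally constant values $h_+$ and $h_-$ on the sides $q>0$ and $q<0$. Then $\partial_V[h]=(h_+-h_-)[V]$. Define
$$\Delta h=(h_++h_--2h)[V],$$
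and let $b(h)$ be the multiplicity of $V_0$ in $\partial_{V_0}\cdots\partial_{V_{n-2}}\Delta h$. The functional $b$ is linear. Since $\Delta N\equiv\partial_V[N]\pmod2$, the integer $b(N)$ is odd.

We claim that $b(\mathcal H(p))=0$ for every $p\neq 0$ of degree at most $n$. Write $p=q^ep_1$, where $q\nmid p_1$.

- If $e=0$, then $\Delta\mathcal H(p)=0$.
- If $e$ is odd, then $\mathcal H(p)$ is $1$ on one side of $V$, and is $0$ on the other side and on $V$. Thus $\Delta\mathcal H(p)=[V]$, which has no boundary in $\mathbb R^n$. Since $n\ge2$, this gives $b(\mathcal H(p))=0$.
- If $e\ge2$ is even, then
$$\Delta\mathcal H(p)=2\mathcal H(p_1)[V]=2\,\partial_V[\mathcal H(q)\mathcal H(p_1)].$$
Hence $b(\mathcal H(p))=2c_{\mathbf V}(\mathcal H(q)\mathcal H(p_1))$. This vanishes by Lemma 4.4, because $\deg(qp_1)\le n-1$.

The claim gives $b(\tilde f)=0$. Since (6) holds everywhere, $\|\Delta(N-\tilde f)\|\le8\varepsilon$. Lemma 4.3 now yields
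$$|b(N)|=|b(N-\tilde f)|\le8\varepsilon M^{n-1}<1,$$
which is impossible for an odd integer. ∎

*Remark 4.8:* The reducible polynomials used in Section III cannot be avoided. If $p$ is irreducible, then within $\mathbb R^n$ the cycle $\partial[\mathcal H(p)]$ is carried by a single variety, so $\mathcal H(p)$ has no corners. The proof of (a), with $\varepsilon$ and $\eta$ depending on $d$, then shows that threshold nets built from irreducible polynomials of degree at most $d$ fail (SEC), however large $d$ is.

## V. INVERSION AND STABILIZATION

The reductions below are modeled on [1, Lemma 3.7 and Proposition 4.4], but are arranged so that the dimension $n$ does not increase. Fix $\varepsilon$ and $\eta$ as in Theorem 2, and $\mathcal U$ as in (3).

*Proof of Theorem 1:* Proposition 2.3 gives $1\Rightarrow2$, and [1] gives $2\Rightarrow3\Rightarrow4\Rightarrow5$. It remains to find a polynomial map for which $\mathcal N_n$ fails (INV).

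The function $s(x)-x_n$ depends only on $x'=(x_1-x_n,\dots,x_{n-1}-x_n)$. So there is a polynomial $\sigma$ such that $\tilde s(x)=x_n+\sigma(x')$ satisfies $|\tilde s-s|<\eta/2$ for $\|x\|\le2$. The map $\Psi(x)=(x',\tilde s(x))$ has a polynomial inverse. For $y\in\mathbb R^n$ and $u\in\mathbb R$, define
$$F(y,u)=\Psi^{-1}\Bigl(y_1^2-3+6\varepsilon^{-4}u^2(1-u)^2,\ y_2,\dots,y_{n-1},\ (2u-1)y_n^2\Bigr).$$
When $\|x\|\le2$ we have $|x_1-x_n|<3$. Taking $u\in\{0,1\}$ therefore shows that the image of $F$ contains $\overline\Omega$.

Suppose that $x\in\Omega$ and that $\hat x=F(y,u)$ satisfies $\|\hat x-x\|<\eta/2$. Then $\hat x_1-\hat x_n<3$, which forces $|u(1-u)|<\varepsilon^2$. Hence one of the following holds.

- $|u-1|<\varepsilon$. Then $\tilde s(\hat x)\ge0$, and so $s(x)>-\eta$.
- $|u|<\varepsilon$. Then $\tilde s(\hat x)\le0$, and so $s(x)<\eta$.

In both cases $(x,u)\in\mathcal U$. Thus, if $\phi$ inverts $F$ on $\overline\Omega$ to within $\eta/2$, its last coordinate has empty error set. By Theorem 2(b), that coordinate is not in $\mathcal N_n$. ∎

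*Proof of Theorem 3:* By [1, Corollary 2.6], every admissible system is $\mathcal P$-stabilizable on compacts. The first assertion follows because $\mathcal P\subseteq\mathcal T_{n+1}$.

For the converse, let $C$ be the closed unit ball centered at $c=(3,0,\dots,0)$. Consider the subsets of $\mathbb R^n\times\mathbb R$
$$G_1=\{(x,u):x\in C,\ (x-c,u)\notin\mathcal U\},$$
$$G_0=\{(x,1):s(x-c)\ge0\}\cup\{(x,0):s(x-c)\le0\}\cup\{(x,u):\|x\|\le1\}.$$
They are closed and disjoint, so there is a $C^\infty$ function $\alpha$ equal to $1$ on $G_1$ and to $0$ on $G_0$. Let
$$P(x,u)=\alpha(x,u)\,x.$$
Each state is sent to $0$ by one of the inputs $0$ and $1$. Also $P(x,u)=0$ whenever $\|x\|\le1$. The system is therefore admissible.

Given $K\in\mathcal N_d$, the translate $f(y)=K(y+c)$ is again in $\mathcal N_d$. If $x\in c+\operatorname{Err}(f)$, then $(x,K(x))\in G_1$, so $P(x,K(x))=x$. Theorem 2 now gives both statements about fixed points. ∎

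*Proof of Corollary 2.5:* A product of $j$ first-layer outputs is computed by the second-layer unit $\mathcal H(\sum_{i\le j}\mathcal H(\ell_i)-j+1/2)$. By Lemma 3.1, fan-in $n$ therefore yields all of $\mathcal P$, which has all four properties.

Now let $k\le n-1$. Outside finitely many hyperplanes, each second-layer unit is a multilinear polynomial in at most $k$ functions $\operatorname{sgn}\ell_i$. The whole net thus agrees, outside finitely many hyperplanes, with an element of $\mathcal T_{n-1}$. By Theorem 2(a), its error set is nonempty. Since these nets are closed under translation, the two preceding constructions show that they fail (INV), hence (SEC) and (SEC⁰), and that they do not stabilize the system of Theorem 3. ∎
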